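# Tilted Mixture Sampling: Exponentially Accurate Mutations for Large-Scale Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast mixture sampling (FMS) of He, Zheng, and Zhou builds an $n$-dimensional mutation from $l$ randomly drawn direction vectors in $O(ln)$ time. Its moments differ from those of the target Gaussian by $O(1/l)$. We give a sampler that uses the same draws, runs in $O(ln)$ time, and has an error exponentially small in $l$, both in total variation and in every moment. The bound depends on a normalized squared length $\rho$ of the direction vectors, but not on their number or dimension. We prove that no sampler converges faster than exponentially, and that no sampler of the additive form used by FMS converges faster than polynomially. Finally, for small $\varepsilon$, we show that the number of draws needed for error $\varepsilon$ is $\rho\ln(1/\varepsilon)$, up to a factor $O(\ln 2\rho)$.

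## I. Introduction

The covariance matrix adaptation evolution strategy (CMA-ES) [1] generates candidate solutions from a Gaussian distribution. A full covariance matrix is expensive in high dimension, so large-scale variants represent it by the identity matrix and $m$ stored direction vectors [2], [3]. A direct sample then costs $O(mn)$ operations.

He, Zheng, and Zhou [3] removed the dependence on $m$ in their mixture model based evolution strategy (MMES). Its sampler, FMS, adds $l$ randomly drawn direction vectors, with Gaussian coefficients, to an isotropic Gaussian vector. Their main results state that the resulting mixture converges to the target Gaussian as $l\to\infty$, and that the higher even moments are in error by $O(1/l)$ [3, Theorems 1 and 3]. Two lines of work bear on this rate.

- The first studies Gaussian approximation of mixtures. Eskenazis and Gavalakis [4] give rates for the Fisher information matrix. The bound of Celli and Peccati [5, Theorem 3], applied to FMS, gives $O(1/l)$ in total variation, with a constant depending on the dimension and the instance. This order is attained (Section II-A), so further analysis of FMS cannot improve it.
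- The second obtains high accuracy from unbiased random estimates, as in Bernoulli factories [6]. Chen, Chewi, Daskalakis, and Rakhlin [7] sample log-concave laws with a number of stochastic gradients polylogarithmic in $1/\varepsilon$. Chen, Chewi, Lu, and Zhang [8] correct a noisy proposal into a Gaussian whose mean is unavailable. Zhou and Suzuki [9] prove lower bounds for Gaussian sampling from exact gradients. For a Gaussian target, gradients access the precision matrix, and the bounds in [7], [9] grow with the dimension. Here only random rank-one terms of the covariance matrix are available.

We therefore ask:

***Q1: Can the same $l$ draws, in the same time, give an error much smaller than $1/l$?***

We answer this with tilted mixture sampling (TMS), whose error is at most $5\rho\exp(-l/(40\rho^3))$. TMS uses a Poisson number of directions, gives them non-Gaussian coefficients, and removes some isotropic noise along them. The product of the resulting characteristic functions averages to that of a Gaussian.

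***Q2: Is exponential convergence the best possible?***

It is. Every sampler that reads at most $l$ direction vectors, even adaptively, has worst-case error at least $10^{-5}e^{-96l/\rho}$. The two bounds differ in their dependence on $\rho$, which raises the last question.

***Q3: How many draws are needed, as a function of both $\rho$ and the accuracy?***

A preconditioned sampler reaches error $\varepsilon$ with $O(\rho\ln(2\rho)\ln(\rho/\varepsilon))$ draws. For $\varepsilon\le\min\{10^{-10},1/\rho\}$, this matches the lower bound up to a factor $O(\ln 2\rho)$.

Several of our tools have precedents. Poisson products as estimators of exponentials go back to Wagner [10] and are central in [7]. Signed kernels are used to simulate one statistical model from another in [11]. Random matrix products estimate inverses in [12]. The stopped estimator in Appendix E adapts the path counting of Girshick, Mosteller, and Savage [13]. Analytic continuation gives a sampling lower bound for a different oracle in [14]. To our knowledge, the two samplers and the bounds for this problem are new.

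Section II presents TMS and the lower bounds. Section III presents the preconditioned sampler. Section IV compares the results, and Section V concludes. The proofs are in the appendices.

## II. Tilted Mixture Sampling (TMS)

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $d_{TV}$ for the total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Real arithmetic operations and standard scalar random variates have unit cost.

### A. Target Probability Distribution

Let $q_1,\dots,q_m\in\mathbb R^n$ and $c_a\in(0,1)$. Following [3], set $\gamma=1-(1-c_a)^m$ and $\alpha_j=c_a(1-c_a)^{m-j}/\gamma$, so that $\sum_j\alpha_j=1$. The target is

$$\mathcal P_a=\mathcal N(0,C_a),\qquad C_a=(1-\gamma)I+\gamma\sum_{j=1}^m\alpha_jq_jq_j^T .$$

FMS draws independent indexes $i_1,\dots,i_l$ with probabilities $\alpha_j$ and returns

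$$\sqrt{1-\gamma}\,z_0+\sqrt{\gamma/l}\sum_{k=1}^l z_kq_{i_k},$$

where the vector $z_0$ and the scalars $z_k$ are independent standard Gaussians. Its characteristic function, divided by that of $\mathcal P_a$, is

$$e^{\gamma E(t^Tq_i)^2/2}\left(Ee^{-\gamma(t^Tq_i)^2/(2l)}\right)^l=1+\frac{\gamma^2}{8l}\operatorname{Var}[(t^Tq_i)^2]+O(l^{-2}).$$

Its total variation error is therefore $\Omega(1/l)$ unless all matrices $q_jq_j^T$ coincide.

A *draw* is an independent copy of $y=\sqrt{\gamma/(1-\gamma)}\,q_i$, where $P(i=j)=\alpha_j$. Put

$$\Sigma=I+E[yy^T]=C_a/(1-\gamma).$$

It suffices to sample from $\mathcal N(0,\Sigma)$ and multiply by $\sqrt{1-\gamma}$. This last multiplication is implicit in our algorithms and proofs. In this section the sampler is given a number $\rho\ge1$ such that

$$\frac{\gamma}{1-\gamma}|q_j|^2\le\rho\quad\text{for all }j. \tag{1}$$

### B. Working Procedure of TMS

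For $a\in\mathbb R$, let $\bar a$ be the nearest point of $[-1,1]$. Let $\mathcal T(a)$ be the distribution with density

$$\tfrac12(1+2\bar a\eta+\eta^2)\phi(\eta),$$

where $\phi$ is the standard normal density. To sample it, draw $|\eta|$ from the $\chi_1$ or the $\chi_3$ distribution with equal probability. Then choose the positive sign with probability $\frac12+\bar a|\eta|/(1+\eta^2)$. Its characteristic function is

$$\left(1+\mathrm i\bar at-t^2/2\right)e^{-t^2/2}. \tag{2}$$

Both of our samplers rest on the following lemma.

**Lemma 1.** *Let $S\succ0$, $\nu>0$, and $0<r\le1$. Let $(v_k,a_k)$ be independent copies of a pair $(v,a)\in\mathbb R^n\times\mathbb R$ with $v^TS^{-1}v\le r$ and $E|a|<\infty$. Let $N$ be an independent Poisson variable of mean $\nu$, and put $V=\sum_{k\le N}v_kv_k^T$. Call the event $V\not\preceq(1-r)S$ an overflow. If there is no overflow, let*

$$z=\sum_{k=1}^N\eta_kv_k+g,\qquad \eta_k\sim\mathcal T(a_k),\quad g\sim\mathcal N(0,S-V),$$

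*with the $\eta_k$ and $g$ conditionally independent. Otherwise let $z$ be arbitrary. Then*

$$d_{TV}\Big(z,\ \mathcal N\big(\nu E[av],\,S+\nu E[vv^T]\big)\Big)\le P(\text{overflow})+\nu\sqrt r\,E(|a|-1)_+ .$$

The covariance term $\nu E[vv^T]$ cannot be much larger than $S$ without causing an overflow. TMS obtains the rest of the covariance from the mean term, which it makes a linear function of an auxiliary Gaussian vector $x$.

**Algorithm 1 (TMS).** Set $J=\lfloor l/(5\rho)\rfloor$ and $\kappa=2\rho-\frac12$. Each instruction "draw $u$" sets $u=y/\sqrt\rho$ for a new draw $y$. If more than $l$ draws would be needed, stop and return $x$.

1. Sample $x,g_0\sim\mathcal N(0,I)$ and $N\sim\text{Poisson}(J/2)$. If $N\ge J$, return $x$.
2. Set $z=x/\sqrt2+\sqrt{(J-N)/(2J)}\,g_0$.
3. Repeat $N$ times:
   - Sample $\beta\sim\text{Beta}(\frac12,\frac32)$, and a geometric variable $K\in\{0,1,\dots\}$ of mean $\kappa\beta$.
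   - Set $w=x$. Then, $K$ times, draw $u$ and replace $w$ by $w-(u^Tw)u$.
   - Draw $u$. Sample $\eta\sim\mathcal T(\kappa u^Tw/\sqrt J)$ and $g\sim\mathcal N(0,I)$.
   - Add $\dfrac1{\sqrt{2J}}\Big(\eta u+g-\dfrac{u^Tg}{1+\sqrt{1-|u|^2}}\,u\Big)$ to $z$.
4. Return $z$.

TMS takes $O(ln)$ time in the worst case and $O(n)$ working memory. It needs no preprocessing beyond the bound (1).

### C. Approximation Property of TMS

**Theorem 1.** *Assume (1). For all $n,m,l\ge1$, the output distribution $\mathcal P_t$ of TMS satisfies*

$$d_{TV}(\mathcal P_t,\mathcal P_a)\le5\rho\exp\left(-\frac{l}{40\rho^3}\right).$$

*Moreover, corresponding mixed moments of order $k$ of $\mathcal P_t$ and $\mathcal P_a$ differ by at most*

$$C_k\,(l+\rho)^{(k+1)/2}\exp\left(-\frac{l}{80\rho^3}\right),$$

*where $C_k$ depends only on $k$.*

This answers ***Q1***. The moment bound replaces the $O(1/l)$ of [3, Theorem 3]. The total variation bound also controls whole runs. Suppose an evolution strategy generates $G$ mutations and (1) holds throughout. Coupling the mutations one at a time makes its run with TMS identical to its run with exact Gaussian mutations, except with probability at most $5G\rho e^{-l/(40\rho^3)}$.

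### D. Limits on the Approximation Accuracy

An *$l$-sampler* is any randomized algorithm that knows $n,m,c_a,\rho$, reads at most $l$ of the vectors $q_j$, and returns a vector. It may choose the indexes adaptively and use unlimited computation. Let $\mathcal E(l,\rho)$ be the infimum, over $l$-samplers, of the worst total variation error over all instances satisfying (1).

**Theorem 2.** *For all $l\ge0$ and $\rho\ge1$,*

$$\mathcal E(l,\rho)\ge10^{-5}e^{-96l/\rho}.$$

*Instances with $n=1$ suffice.*

Theorems 1 and 2 give $\mathcal E(l,\rho)=e^{-\Theta(l)}$ as $l\to\infty$ for each fixed $\rho$, which answers ***Q2***. The next result shows that no change to the index or coefficient distributions of FMS can achieve this rate.

**Proposition 1.** *For each $l\ge1$ there is an instance satisfying (1) with $\rho=1$ that has the following property. Let $\xi\in\mathbb R^m$ be any random vector that has at most $l$ nonzero entries and is independent of $z_0\sim\mathcal N(0,I)$. Then*

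$$d_{TV}\Big(\sqrt{1-\gamma}\,z_0+\sum_j\xi_jq_j,\ \mathcal P_a\Big)\ge10^{-5}l^{-2}.$$

## III. Preconditioned TMS

We now reduce the dependence on $\rho$. We also weaken (1) to the leverage condition

$$\gamma\,q_j^TC_a^{-1}q_j\le\rho\quad\text{for all }j, \tag{3}$$

again with $\rho\ge1$. This condition reads $y^T\Sigma^{-1}y\le\rho$, and it allows arbitrarily ill-conditioned targets. Set $R=\lceil2\rho\rceil+1$ and $\delta=10^{-3}$, and let $\nu\ge2R$ be an integer.

### A. Pilot Sample

Take $\nu$ pilot draws $y_1,\dots,y_\nu$ and define

$$\hat\Sigma=I+\frac1\nu\sum_ky_ky_k^T,\qquad M=I-\hat\Sigma^{-1},\qquad D=\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I .$$

For a new draw $y$, write $v=\hat\Sigma^{-1/2}y$. The known matrix $M$ is the average outer product of the pilot vectors $\hat\Sigma^{-1/2}y_k$. Given the pilot, the unknown matrix $D$ equals $E[vv^T]-M$.

Call the pilot *good* if $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\le\delta/2$. In that case $\|D\|\le\delta$, and $|v|^2\le2\rho\le R-1$ for every possible draw. It remains to sample from $\mathcal N(0,I+D)$.

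**Lemma 2.** *Given a good pilot, one can compute from new draws a random matrix $\hat D$ with $E\hat D=D$ and $\|\hat D\|\le1/32$ almost surely. The number $Z$ of draws used satisfies $E\exp(cZ/(R\ln R))\le2$.*

### B. Multiplication with Gaussian Noise

Define a random pair $(\tilde v,\varsigma)$ as follows. With probability $1/2$, $\tilde v$ is a new copy of $v$ and $\varsigma=1$. Otherwise $\tilde v$ is a uniformly chosen pilot vector and $\varsigma=-1$. Thus

$$E[\varsigma\tilde v\tilde v^T]=D/2,\qquad E[\tilde v\tilde v^T]=M+D/2 .$$

Let $\hat w$ be a random vector independent of this pair, possibly constant. For $s>0$ and $0<\theta\le1$, let $\operatorname{Mult}(\hat w,s,\theta)$ be the procedure of Lemma 1 with Poisson mean $\theta\nu$, matrix $S=s^2(4I-\theta M)$, and pair

$$\left(\frac{s\tilde v}{\sqrt\nu},\ \frac{2\varsigma\,\tilde v^T\hat w}{\theta s\sqrt\nu}\right).$$

Each Poisson point uses a new copy of $\hat w$. The Gaussian in Lemma 1 is then

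$$\mathcal N\big(D\,E\hat w,\ s^2(4I+\theta D/2)\big). \tag{4}$$

The noise covariance is a function of $D$ alone, so a power series in $D$ can compensate for it.

### C. Detailed Implementation

Set $p=\lceil\log_2R\rceil$, $\sigma=1/12$, and $\mu_k=8^k/(k+1)^2$. Define

$$\Gamma(\zeta)=\sigma^2\Big[\Big(4+\frac\zeta2\Big)\sum_{k=0}^{p-1}\mu_k^2\zeta^{2k}+4+\frac{\zeta}{2R}\Big],$$

$$f(\zeta)=\sqrt{1+\zeta-\Gamma(\zeta)}=\sum_{k\ge0}f_k\zeta^k .$$

Let $P(K=k)=2^{-k}$ for $k\ge1$, let $\hat D_1,\hat D_2,\dots$ be independent outputs of Lemma 2, and put

$$F=\mathbf 1_{\{K>p\}}\,2^Kf_K\,\hat D_1\cdots\hat D_{K-1}.$$

The algorithm evaluates the terms of $f(D)x$ up to degree $p$ by Horner's rule and uses $F$ for the rest.

**Algorithm 2 (Preconditioned TMS).**

1. Take the pilot sample. Sample $x\sim\mathcal N(0,I)$ and set $w_p=f_px$.
2. For $k=p-1,\dots,0$, set $w_k=f_kx+\operatorname{Mult}(w_{k+1},\sigma\mu_k,1)$, with $w_{k+1}$ held fixed during the call.
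3. Set $w'=\operatorname{Mult}(Fx,\sigma,1/R)$, with $x$ held fixed and a new $F$ for each Poisson point.
4. Return $\hat\Sigma^{1/2}(w_0+w')$.

The algorithm stops and returns $0$ on an overflow, or if the number of draws or of Poisson points would exceed $l$.

### D. Complexity

**Theorem 3.** *Assume (3), and let $0<\varepsilon\le1/2$. There are choices of $\nu$ and of*

$$l\le C\rho\ln(2\rho)\ln(\rho/\varepsilon),$$

*depending only on $\rho$ and $\varepsilon$, for which the output of Algorithm 2 is within total variation distance $\varepsilon$ of $\mathcal P_a$. The algorithm uses $O(l^2n)$ arithmetic operations, plus a number polynomial in $l$ of operations on matrices of order at most $l$.*

Let $l^*(\rho,\varepsilon)$ be the least $l$ with $\mathcal E(l,\rho)\le\varepsilon$. Since (1) implies (3), Theorems 2 and 3 answer ***Q3***. For $\varepsilon\le\min\{10^{-10},1/\rho\}$,

$$\frac{\rho}{192}\ln\frac1\varepsilon\ \le\ l^*(\rho,\varepsilon)\ \le\ C\rho\ln(2\rho)\ln\frac1\varepsilon . \tag{5}$$

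## IV. Comparison

| Sampler | Time per mutation | Total variation error with $l$ vectors |
|---|---|---|
| FMS [3], [5] | $O(ln)$ | $\Theta(1/l)$ on a fixed nondegenerate instance |
| Any additive sampler | any | at least $10^{-5}l^{-2}$ in the worst case |
| TMS | $O(ln)$ | at most $5\rho e^{-l/(40\rho^3)}$ |
| Preconditioned TMS | $O(l^2n)+\operatorname{poly}(l)$ | at most $C\rho e^{-cl/(\rho\ln2\rho)}$ |
| Any $l$-sampler | any | at least $10^{-5}e^{-96l/\rho}$ in the worst case |

The new bounds are useful when $m$ is large relative to $\rho$, since $l\ge m$ already permits exact sampling. They give no gain at the default parameters of MMES. There $l=4$ and $c_a=4/n$, and direction vectors of squared length about $n$ give $\rho\approx4m$.

FMS matches the covariance exactly, whereas TMS matches it up to an exponentially small error. We have not optimized the constants or run experiments. Our claims concern sampling accuracy, which need not improve optimization performance on a given function [3].

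## V. Conclusion

The $1/l$ error of FMS comes from the way it combines its draws. The same draws suffice for an exponentially small error in $O(ln)$ time, uniformly in the dimension and the number of stored vectors, and exponential decay is optimal. Two questions remain open: whether the factor $\ln(2\rho)$ in (5) can be removed, and whether the nearly optimal number of draws is attainable in $O(ln)$ time.

## References

[1] N. Hansen and A. Ostermeier, "Completely derandomized self-adaptation in evolution strategies," *Evol. Comput.*, vol. 9, 2001.

[2] I. Loshchilov, "LM-CMA: An alternative to L-BFGS for large-scale black box optimization," *Evol. Comput.*, vol. 25, 2017.

[3] X. He, Z. Zheng, and Y. Zhou, "MMES: Mixture model based evolution strategy for large-scale optimization," arXiv:2203.12675.

[4] A. Eskenazis and L. Gavalakis, "On the entropy and information of Gaussian mixtures," arXiv:2308.15997.

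[5] L. Celli and G. Peccati, "Entropic bounds for conditionally Gaussian vectors and applications to neural networks," arXiv:2504.08335.

[6] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

[7] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy log-concave sampling with stochastic queries," arXiv:2602.14342.

[8] F. Chen, S. Chewi, J. Lu, and M. S. Zhang, "High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction," arXiv:2609.38710.

[9] H. Zhou and T. Suzuki, "On complexity of Gaussian sampling," arXiv:2610.20492.

[10] W. Wagner, "Unbiased Monte Carlo evaluation of certain functional integrals," *J. Comput. Phys.*, vol. 71, 1987.

[11] M. Lou, G. Bresler, and A. Pananjady, "Computationally efficient reductions between some statistical models," arXiv:2402.07717.

[12] N. Agarwal, B. Bullins, and E. Hazan, "Second-order stochastic optimization for machine learning in linear time," *J. Mach. Learn. Res.*, vol. 18, 2017.

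[13] M. A. Girshick, F. Mosteller, and L. J. Savage, "Unbiased estimates for certain binomial sampling problems with applications," *Ann. Math. Statist.*, vol. 17, 1946.

[14] R. Vence-Nogueira, "The dimension-free query complexity of exact Gaussian tilting," arXiv:2612.35381.

[15] J. A. Tropp, "An introduction to matrix concentration inequalities," arXiv:1501.01571.

[16] J. Pitman, *Combinatorial Stochastic Processes*, Lecture Notes in Mathematics 1875. Springer, 2006.

## Appendix A: Proof of Lemma 1

After multiplying all vectors by $S^{-1/2}$, we may assume $S=I$. Suppose first that $|a|\le1$.

Realize $N$ as $N_1$, where $(N_s)_{0\le s\le1}$ is a Poisson process of rate $\nu$ with marks $(v_k,a_k)$. Put $V_s=\sum_{k\le N_s}v_kv_k^T$. Let $\tau$ be the first time at which $\|V_s\|>1-r$, or $1$ if there is no such time. Each jump has norm at most $r$, so $V_\tau\preceq I$.

Fix $t\in\mathbb R^n$ and set

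$$Y_k=1+\mathrm ia_kt^Tv_k-\tfrac12(t^Tv_k)^2,\qquad\psi=\nu(EY_1-1).$$

Summing the Poisson series gives $E\prod_{k\le N_s}Y_k=e^{s\psi}$. By independence of increments,

$$L_s=e^{-s\psi}\prod_{k\le N_s}Y_k$$

is a martingale of mean one. The $Y_k$ are bounded, so $\sup_s|L_s|$ is integrable. Optional stopping gives $EL_\tau=1$.

Given the marked process, take conditionally independent $\eta_k\sim\mathcal T(a_k)$, $g\sim\mathcal N(0,I-V_\tau)$, and

$$g'\sim\mathcal N\big((1-\tau)\nu E[av],\,(1-\tau)\nu E[vv^T]\big).$$

Let $z^*=\sum_{k\le N_\tau}\eta_kv_k+g+g'$. By (2),

$$Ee^{\mathrm it^Tz^*}=e^{-|t|^2/2}\,E\Big[e^{(1-\tau)\psi}\prod_{k\le N_\tau}Y_k\Big]=e^{-|t|^2/2+\psi}.$$

Thus $z^*$ has exactly the Gaussian distribution in the statement. If there is no overflow, then $\tau=1$ and $g'=0$, so we may couple $z=z^*$. This proves the lemma when $|a|\le1$.

In general, apply this result to $\bar a$. Replacing $\bar a$ by $a$ changes the Gaussian mean by at most $\nu\sqrt r\,E(|a|-1)_+$. For two Gaussians with a common covariance $\succeq I$, the total variation distance is at most the distance between the means. ∎

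We will use the lemma together with the following bound. If $a$ is conditionally a centered Gaussian with standard deviation at most $b$, then

$$E(|a|-1)_+\le E\big[|a|\mathbf 1_{\{|a|>1\}}\big]\le b\,e^{-1/(2b^2)}. \tag{6}$$

## Appendix B: Proof of Theorem 1

The total variation bound exceeds one if $J=0$, so in proving it we assume $J\ge1$. Put $A=E[uu^T]$. Then $0\preceq A\preceq I$ and $\Sigma=I+\rho A$. We first ignore the limit on the number of draws.

*The target Gaussian.* We have $E\beta^k=4^{-k}\binom{2k}{k}/(k+1)$. The generating function of the Catalan numbers gives

$$E\frac1{1+s\beta}=\frac2{1+\sqrt{1+s}}$$

for $|s|<1$, and hence for all $s\ge0$ by analyticity. For $\lambda\in[0,1]$, we also have $E[(1-\lambda)^K\mid\beta]=(1+\kappa\beta\lambda)^{-1}$. Since the draws are independent,

$$E[w\mid x]=E[(I-A)^K]\,x=2\big(I+(I+\kappa A)^{1/2}\big)^{-1}x .$$

Given $u$, the vector $g-(u^Tg)u/(1+\sqrt{1-|u|^2})$ has covariance $I-uu^T$. Hence, given $x$ and on the event $N<J$, the vector $z-x/\sqrt2$ is the output of Lemma 1 with

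$$S=\tfrac12I,\quad \nu=\frac J2,\quad v=\frac u{\sqrt{2J}},\quad a=\frac{\kappa u^Tw}{\sqrt J},\quad r=\frac1J .$$

An overflow requires $N\ge J$. The Gaussian in that lemma has covariance $I/2+A/4$ and mean

$$\frac{\kappa}{2\sqrt2}A\,E[w\mid x]=\frac1{\sqrt2}\big((I+\kappa A)^{1/2}-I\big)x .$$

Adding $x/\sqrt2$ and averaging over $x$ gives a centered Gaussian with covariance

$$\tfrac12(I+\kappa A)+\tfrac12I+\tfrac14A=I+\rho A=\Sigma .$$

*The error terms.* First, Markov's inequality gives

$$P(N\ge J)\le2^{-J}E2^N=2^{-J}e^{J/2}\le e^{-J/8}.$$

Second, $w$ is obtained from $x$ by a product of contractions independent of $x$. Given $K$ and the draws, $a$ is therefore a centered Gaussian with standard deviation at most $\kappa/\sqrt J$. By (6), the last term in Lemma 1, averaged over $x$, is at most

$$\frac\kappa2e^{-J/(2\kappa^2)}\le\rho e^{-J/(8\rho^2)}.$$

Third, the number of draws requested is at most $Z=\sum_{k\le N}(1+K_k)$. Let $e^\lambda=1+1/(2\kappa+1)$, so that $\lambda\ge1/(2\kappa+2)\ge1/(5\rho)$. As $\beta\le1$,

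$$Ee^{\lambda(1+K)}\le\frac{e^\lambda}{1-\kappa(e^\lambda-1)}=2 .$$

It follows that $P(Z>l)\le e^{J/2-\lambda l}\le e^{-J/2}$.

We count $P(N\ge J)$ once for overflow and once for the early return. The total error is then at most $(3+\rho)e^{-J/(8\rho^2)}$. Since $J\ge l/(5\rho)-1$ and $4e^{1/8}<5$, the first claim follows.

*The moments.* The density of $\mathcal T(a)$ is at most $(1+\eta^2)\phi(\eta)$ for every $a$. Step 3 adds at most $J$ terms, each scaled by $(2J)^{-1/2}$. Minkowski's inequality therefore bounds the $L^{2k}$ norm of each output coordinate by $C_k\sqrt l$, including the cases in which $x$ is returned. For $z^*\sim\mathcal N(0,\Sigma)$, the corresponding bound is $C_k\sqrt{1+\rho}$.

Couple $z$ and $z^*$ so that $P(z\ne z^*)$ equals their total variation distance. For a monomial $\Psi$ of degree $k$, the Cauchy–Schwarz and Hölder inequalities give

$$|E\Psi(z)-E\Psi(z^*)|\le C_k(l+\rho)^{k/2}\,P(z\ne z^*)^{1/2}.$$

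Substituting the first claim proves the second. ∎

## Appendix C: Proof of Theorem 2

Fix an $l$-sampler with worst-case error $\varepsilon$. Take $n=1$, $m>l$, and $c_a=1-2^{-1/m}$. Then $\gamma=1/2$, $y=q_i$, and

$$\frac1{2m}\le\alpha_j\le\frac2m . \tag{7}$$

Let the $q_j$ be independent, equal to $\sqrt\rho$ with probability $\theta$ and to $0$ otherwise. Every realization satisfies (1).

We may assume that the sampler reads exactly $l$ distinct entries. However it chooses them, the answers are independent Bernoulli trials. Its normalized output $z$ therefore satisfies

$$Q(\theta):=Ee^{-z^2/2}=\sum_{\omega\in\{0,1\}^l}c_\omega\,\theta^{\sum\omega_i}(1-\theta)^{l-\sum\omega_i},$$

where the numbers $c_\omega\in[0,1]$ do not depend on $\theta$. For complex $\theta$, this gives

$$|Q(\theta)|\le(|\theta|+|1-\theta|)^l\le e^{2l|\theta|}.$$

The target variance is $1+B$, where $B=\sum_j\alpha_jq_j^2$ has mean $\rho\theta$ and variance at most $2\rho^2/m$. Under the target, the expectation of $e^{-z^2/2}$ is $(2+B)^{-1/2}$, which is 1-Lipschitz in $B\ge0$. Hence

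$$\big|Q(b/\rho)-(2+b)^{-1/2}\big|\le\varepsilon_m:=\varepsilon+\rho\sqrt{2/m}\qquad(0\le b\le1).$$

Consider the polynomial $H(b)=(2+b)Q(b/\rho)^2-1$. It satisfies $|H|\le6\varepsilon_m$ on $[0,1]$ and $|H|\le9e^{24l/\rho}$ on the disc $|b|\le6$. Also $H(-2)=-1$.

Substitute $b=\frac12+\frac14(\zeta+\zeta^{-1})$. The circle $|\zeta|=1$ maps onto $[0,1]$, and the circle $|\zeta|=20$ maps into the disc $|b|\le6$. The point $\zeta=-(5+\sqrt{24})$ maps to $-2$, and its modulus is $20^t$ with $0<t<4/5$. Hadamard's three-circles theorem yields

$$1\le(6\varepsilon_m)^{1-t}\big(9e^{24l/\rho}\big)^t .$$

Thus $6\varepsilon_m\ge9^{-4}e^{-96l/\rho}$. Let $m\to\infty$ and use $6\cdot9^4<10^5$. ∎

## Appendix D: Proof of Proposition 1

Take $n=m=8l$, $c_a=1-2^{-1/m}$, and $q_j=e_j/\sqrt{2m\alpha_j}$, where $e_j$ is the $j$-th coordinate vector. By (7), condition (1) holds with $\rho=1$. Also $\Sigma=(1+b)I$ with $b=1/(16l)$.

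Some index $j$ has $P(\xi_j\ne0)\le1/8$. The $j$-th coordinate of the normalized output is $g+X$, where $g\sim\mathcal N(0,1)$ is independent of $X$ and $P(X\ne0)\le1/8$.

Suppose the error $\varepsilon$ is at most $b^2/100$. Testing with cosines gives

$$|E\cos tX-e^{-bt^2/2}|\le2\varepsilon e^{t^2/2}.$$

Use this at $t=1,2$ to compare $X$ with $\mathcal N(0,b)$. Since $(1-\cos s)^2=\frac32-2\cos s+\frac12\cos2s\le s^4/4$, we obtain

$$E(1-\cos X)\ge1-e^{-b/2}-4\varepsilon\ge0.48\,b,$$

$$E(1-\cos X)^2\le\tfrac34b^2+14\varepsilon\le b^2 .$$

The Cauchy–Schwarz inequality now gives $(0.48\,b)^2\le P(X\ne0)\,b^2\le b^2/8$, a contradiction. Hence $\varepsilon>b^2/100>10^{-5}l^{-2}$. ∎

## Appendix E: Proof of Lemma 2

We use two known results.

*Matrix Bernstein inequality.* Let $X_i$ be independent, identically distributed, centered symmetric matrices. Suppose $\|X_i\|\le L$, $\|EX_i^2\|\le L$, and $\operatorname{tr}EX_i^2\le Ld$, where $d\ge1$. Then, for $0<t\le1$,

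$$P\Big(\Big\|\frac1b\sum_{i=1}^bX_i\Big\|>t\Big)\le16d\,e^{-bt^2/(3L)}. \tag{8}$$

This is [15, Theorem 7.7.1], applied to both signs with a variance majorant of norm $bL$ and trace at most $2bLd$. The side condition of that theorem holds if $bt^2\ge2L$, and otherwise (8) is trivial.

*Cycle lemma* [16, Section 6.1]. If $k$ integers, each at most $1$, sum to $j\ge1$, then exactly $j$ of their $k$ cyclic shifts have partial sums that first reach $j$ at step $k$. Now let a walk $U$ have such increments, obtained by applying a fixed function to independent, identically distributed variables $X_i$. Let $\tau_j$ be its hitting time of $j$. Averaging over shifts gives

$$E[\Psi;\ \tau_j=k]=\frac jk\,E[\Psi;\ U_k=j] \tag{9}$$

for every bounded symmetric function $\Psi$ of $X_1,\dots,X_k$.

**Step 1: a bounded estimator of a function of $D$.** The matrix $G=\hat\Sigma^{-1}+vv^T$ satisfies $0\preceq G\preceq RI$ and $EG=I+D$. For independent copies $G_j$, put

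$$W=\prod_{j=1}^R\Big(I-\frac{G_j}R\Big),\qquad X_0=I-\frac{W+W^T}{2(1-1/R)^R}.$$

Since $\|W\|\le1$ and $(1-1/R)^R\ge1/4$, we have $\|X_0\|\le5$. By independence, and since $R\ge3$,

$$H:=EX_0=I-\Big(I-\frac D{R-1}\Big)^R,\qquad\|H\|\le e^{3\delta/2}-1\le2\delta .$$

Each factor of $W$ is within Frobenius distance $2$ of its mean. Telescoping gives $\|W-EW\|_F\le2R$, so $\|X_0-H\|_F\le8R$. Thus (8) applies to $X_0-H$ with $L=36$ and $d=2R^2$.

Set $h=10^4$. Let $X$ be the average of $\lceil C\ln R\rceil$ independent copies of $X_0$, with $C$ large enough. Then

$$EX=H,\qquad\|X\|\le5,\qquad P(\|X\|>3\delta)\le e^{-h}.$$

Each copy of $X$ costs $O(R\ln R)$ draws.

**Step 2: removing the large values without bias.** For independent copies $X_1,X_2,\dots$ of $X$, put

$$\chi_i=h\,\mathbf 1_{\{\|X_i\|>3\delta\}},\qquad U_k=\sum_{i\le k}(1-\chi_i),\qquad\tau=\min\{k:U_k=h\}.$$

Since $Ee^{-U_1}\le2/e$, we have

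$$P(\tau>k)\le P(U_k<h)\le e^h(2/e)^k.$$

Define

$$\hat X=\frac1{h(\tau-1)}\sum_{i=1}^\tau(h-1+\chi_i)X_i .$$

After its first step, the walk must rise by $h-1+\chi_1\ge1$. For $k\ge2$, apply (9) to the remaining steps, symmetrize, and apply (9) again:

$$
\begin{aligned}
E[X_1;\ \tau=k]&=\frac1{k-1}E\big[(h-1+\chi_1)X_1;\ U_k=h\big]\\
&=\frac1{k(k-1)}E\Big[\sum_{i\le k}(h-1+\chi_i)X_i;\ U_k=h\Big]\\
&=E[\hat X;\ \tau=k].
\end{aligned}
$$

Exactly $(\tau-h)/h$ indexes $i\le\tau$ have $\chi_i\ne0$. Since $\tau\ge h$,

$$\|\hat X\|\le\frac{3\delta(h-1)\tau+10(\tau-h)}{h(\tau-1)}\le3\delta+\frac{10}h=4\delta .$$

Summing the preceding identity over $k$ gives $E\hat X=H$.

**Step 3: inversion.** Write

$$(R-1)\big(1-(1-\zeta)^{1/R}\big)=\sum_{k\ge1}\psi_k\zeta^k.$$

The binomial series shows that $0\le\psi_k\le1$, and the formula for $H$ gives $\sum_k\psi_kH^k=D$. With $P(K=k)=2^{-k}$ and independent copies of $\hat X$, put

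$$\hat D=2^K\psi_K\hat X_1\cdots\hat X_K .$$

Then $E\hat D=D$ and $\|\hat D\|\le(8\delta)^K\le1/32$.

The tail bound for $\tau$ gives an absolute $\lambda>0$ with $Ee^{\lambda\tau}\le4/3$. The number $Z'$ of copies of $X$ used by $\hat D$ thus satisfies $Ee^{\lambda Z'}\le E(4/3)^K=2$. Each copy costs $O(R\ln R)$ draws, which proves the bound on $Z$. ∎

## Appendix F: Proof of Theorem 3

**The pilot.** Apply (8) to the centered outer products of the vectors $\Sigma^{-1/2}y_k$. By (3), we may take $L=d=\rho$. The pilot is therefore good except with probability $CRe^{-c\nu/R}$. We condition on a good pilot from now on.

**The series.** For a power series $\varphi$, put $\|\varphi\|_*=\sum_k|\varphi_k|/\mu_k$. This norm is submultiplicative because $\mu_{j+k}\ge\mu_j\mu_k$. We have $\|1\|_*=1$, $\|\zeta\|_*=1/2$, and

$$\sum_{k\ge0}\frac{\mu_k^2}{\mu_{2k}}=\sum_{k\ge0}\frac{(2k+1)^2}{(k+1)^4}<7 .$$

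Hence $\|\Gamma\|_*\le34\sigma^2<1/4$ and $\|\zeta-\Gamma\|_*<3/4$. The binomial series defining $f$ converges in this norm, and $\|f\|_*\le\sum_j|\binom{1/2}{j}|=2$. As $\|D\|<1/8$, it follows that

$$|f_k|\le2\mu_k,\qquad f(D)^2+\Gamma(D)=I+D. \tag{10}$$

By Lemma 2,

$$D\,EF=\sum_{k>p}f_kD^k,\qquad\|F\|\le\mathbf 1_{\{K>p\}}\,2\cdot16^K\,32^{1-K}\le\frac{32}R. \tag{11}$$

**The ideal run.** Replace each call of Mult by an exact sample from (4). Unrolling Step 2 and using (11) gives

$$w_0+w'=f(D)x+\sum_{k<p}D^k\xi_k+\xi'.$$

Here $x$, the $\xi_k$, and $\xi'$ are independent centered Gaussians, with

$$\operatorname{Cov}\xi_k=\sigma^2\mu_k^2(4I+D/2),\qquad\operatorname{Cov}\xi'=\sigma^2\big(4I+D/(2R)\big).$$

The total covariance is $f(D)^2+\Gamma(D)=I+D$. The ideal output therefore has distribution $\mathcal N(0,\Sigma)$.

In the ideal run, each $w_k$ is a centered Gaussian. Put $s_k=\|\operatorname{Cov}w_k\|^{1/2}$. By (10),

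$$s_p\le2\mu_p,\qquad s_k\le2\mu_k+\delta s_{k+1}+3\sigma\mu_k.$$

Since $\mu_{k+1}\le8\mu_k$, downward induction gives $s_k\le3\mu_k$. Together with (11), this gives the following property of every call $\operatorname{Mult}(\hat w,s,\theta)$ in the ideal run. Its input, conditioned on $F$ in the last call, is a centered Gaussian whose covariance has norm at most $(384\,\theta s)^2$.

**The error of one call.** We have $S\succeq3s^2I$ and $|\tilde v|^2\le R$, so Lemma 1 applies with $r=R/(3\nu)\le1/6$. An overflow implies that

$$N>2\nu\qquad\text{or}\qquad\Big\|\frac1{2\nu}\sum_{k\le2\nu}\tilde v_k\tilde v_k^T\Big\|>\frac54 .$$

The first event has probability at most $e^\nu4^{-\nu}\le e^{-\nu/3}$. For the second, note that $\|E\tilde v\tilde v^T\|\le1+\delta$, and apply (8) with $L=2R$, $d=R$, and $t=1/5$. The overflow probability is thus at most $CRe^{-c\nu/R}$.

Under the ideal distribution of the input, the tilt parameter $2\varsigma\tilde v^T\hat w/(\theta s\sqrt\nu)$ is conditionally a centered Gaussian with standard deviation at most $768\sqrt{R/\nu}$. By (6), the last term in Lemma 1 also has expectation at most $CRe^{-c\nu/R}$.

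Couple the actual and ideal runs one call at a time. The probability that they ever differ is at most the sum of the conditional errors, averaged over the ideal run. There are $p+1\le R$ calls, so this probability is at most $CR^2e^{-c\nu/R}$.

**The number of draws.** The pilot uses $\nu$ draws. The calls have at most $2(p+1)\nu=O(\nu\ln R)$ Poisson points in total, except with probability $e^{-\nu/3}$. Each point uses at most one draw for $\tilde v$.

It remains to count the draws used by the copies of $F$. By Lemma 2 and Jensen's inequality, there is an absolute $\lambda>0$ for which the cost $Z$ of one $\hat D$ satisfies $Ee^{\lambda Z/(R\ln R)}\le4/3$. For the cost of one $F$, the same exponential moment is at most $E(4/3)^K=2$. The number of copies of $F$ is Poisson with mean $\nu/R$, so their total cost $Z_F$ satisfies

$$Ee^{\lambda Z_F/(R\ln R)}\le e^{\nu/R}.$$

Thus $Z_F\le2\lambda^{-1}\nu\ln R$, except with probability $e^{-\nu/R}$.

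With $l=\lceil C\nu\ln R\rceil$, the total error is at most $CR^2e^{-c\nu/R}$. Choosing $\nu=\lceil CR\ln(R/\varepsilon)\rceil$ with $C$ large enough makes it at most $\varepsilon$. Since $2\rho\le R\le4\rho$, this gives the stated bound on $l$.

**The running time.** Take all $l$ draws in advance and compute an orthonormal basis of their span in $O(l^2n)$ operations. Every matrix in the algorithm preserves this span and is a scalar multiple of the identity on its orthogonal complement. Each matrix operation therefore reduces to one of order at most $l$, and applying such a matrix to a vector costs $O(ln)$. Before the algorithm stops, there are $O(l)$ such applications and polynomially many matrix operations. Only series coefficients of index at most $l+1$ are needed, and these are computable in polynomial time. ∎
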